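# A short proof of the reduction theorem for min-sum controllable risk problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of choosing a combinatorial structure and sharing a limited resource among its elements at minimum total risk is considered. The risk functions are concave and nonincreasing, and they have the same value range. Gurevsky, Kopelevich, Kovalev, and Kovalyov reduced this problem to a series of problems with two-valued variables. A two-paragraph proof of their theorem is given, which needs no slope comparison, iteration, case analysis, or polyhedral theory. The proof also shows that the series can be shortened if all structures have the same cardinality.

**KEYWORDS**

concave minimization, controllable data, knapsack problem, lexicographic order, risk, spanning tree

## 1 | INTRODUCTION

A link of a route or of a communication network becomes more reliable when more time or money is spent on it. A planner with a limited budget must therefore decide both which links to use and how much to spend on each. We revisit the model of this decision proposed by Gurevsky et al. [8].

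Let $E=\{1,\dots,m\}$, and let $\mathcal S(E)$ be a family of nonempty subsets of $E$, called *structures*. Typical structures are paths and spanning trees. An element $e$ has integer bounds $0\le c_e<d_e$ and a *risk function* $f_e$. A *solution* $(S,x)$ consists of a structure $S$ and integers $x_e\in[c_e,d_e]$, $e\in S$. Its *risk* and its *resource consumption* are, respectively,

$$F_1(S,x)=\sum_{e\in S}f_e(x_e),\qquad F_2(S,x)=\sum_{e\in S}x_e .$$

The following assumption is in force throughout.

**Assumption 1.** There are numbers $k_1>k_2$ such that every $f_e$ is concave and nonincreasing, with $f_e(c_e)=k_1$ and $f_e(d_e)=k_2$.

For integer variables, we need concavity only in the form

$$f_e(t+1)+f_e(t-1)\le 2f_e(t),\qquad t=c_e+1,\dots,d_e-1. \tag{1}$$

Let $B$ be an integer budget.

**Problem MIN-RISK.**

$$\min_{(S,x)}F_1(S,x),\quad\text{subject to}\quad F_2(S,x)\le B.$$

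Chen et al. [3, 4] introduced this problem for paths and spanning trees with linear risk functions. They showed that some optimal solution has at most one variable strictly between its bounds, a property that goes back to Dantzig [5]. Gurevsky et al. [8, Theorem 1] extended the property to concave functions by repeatedly transferring resource between two elements, in a direction found by comparing slopes. From it they derived their main result [8, Theorem 2], a reduction of MIN-RISK to problems that involve neither the budget nor the risk functions. The same authors later studied related knapsack problems [9], whose proofs we have not compared with ours.

For continuous knapsack problems, the same property is usually deduced from the theorem that a concave function attains its minimum over a polytope at a vertex; see Rockafellar [10, Section 32] and, for a recent use, Goldberg et al. [7, Observation 2]. To prove the reduction in this way, one must also describe the vertices, check their integrality, and then pass to the auxiliary problems.

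Our proof uses neither route. Ties between optimal solutions are broken lexicographically, after which inequality (1) gives the property at once. The exceptional variable is then held fixed while the rest of the solution is replaced, which makes feasibility automatic. The transfer between two elements and the auxiliary problems are taken from [8]. Lexicographic maximization is a standard way to select an extreme point, and we apply it directly to the integer solutions. The contribution is the simpler argument, not a new general principle.

Section 2 contains the complete proof and uses no cited result. The next two sections give consequences: Section 3 for structures of equal cardinality, and Section 4 for the reverse and bicriteria problems. Section 5 summarizes the simplifications.

## 2 | REDUCTION TO AUXILIARY PROBLEMS

Let $K$ be the set of pairs $(i,j)$ of nonnegative integers such that $i+j$ is less than the largest cardinality of a structure. For $e_0\in E$ and $(i,j)\in K$, the auxiliary problem of [8] is as follows.

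**Problem $P(e_0,i,j)$.**

$$\min_{(S,x)}\sum_{e\in S\setminus\{e_0\}}x_e,\quad\text{subject to}$$
$$e_0\in S\in\mathcal S(E),\qquad x_e\in\{c_e,d_e\},\quad e\in S\setminus\{e_0\},$$
$$|\{e\in S\setminus\{e_0\}\mid x_e=c_e\}|=i,\qquad |\{e\in S\setminus\{e_0\}\mid x_e=d_e\}|=j.$$

The value $x_{e_0}$ plays no role in this problem. For each feasible auxiliary problem, fix an arbitrary optimal solution.

**Theorem 1** (Gurevsky et al. [8]). *If MIN-RISK is feasible, then there are $e_0\in E$ and $(i,j)\in K$ such that the fixed optimal solution $(T,y)$ of $P(e_0,i,j)$, extended by*

$$y_{e_0}=\min\Big\{d_{e_0},\ B-\sum_{e\in T\setminus\{e_0\}}y_e\Big\}, \tag{2}$$

*is optimal for MIN-RISK.*

*Proof.* Take a structure $S$ that occurs in an optimal solution, and let $x$ be the lexicographically largest vector for which $(S,x)$ is optimal. Suppose that $c_u<x_u<d_u$ and $c_v<x_v<d_v$ for two elements $u<v$ of $S$. Let $h$ have $h_u=1$, $h_v=-1$, and zeros elsewhere. Both $(S,x+h)$ and $(S,x-h)$ are feasible, and the first is not optimal because $x+h$ is lexicographically larger than $x$. Hence
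$$F_1(S,x+h)+F_1(S,x-h)>2F_1(S,x),$$
contrary to (1) applied to $f_u$ and $f_v$. So all variables, except possibly one variable $x_{e_0}$, are at their bounds. That is, $(S,x)$ is feasible for some $P(e_0,i,j)$.

Let $(T,y)$ be the fixed optimal solution of this problem, and put $y_{e_0}=x_{e_0}$. Then $(T,y)$ and $(S,x)$ have the same risk, $ik_1+jk_2+f_{e_0}(x_{e_0})$, and $(T,y)$ consumes no more resource, by its optimality for $P(e_0,i,j)$. Thus $(T,y)$ is optimal for MIN-RISK. Since $f_{e_0}$ is nonincreasing, it stays optimal when $y_{e_0}$ is raised to its largest feasible value, which is (2). ∎

This is Theorem 2 of [8]. It contains Theorem 1 of [8] as well, because $y_e\in\{c_e,d_e\}$ for all $e\in T\setminus\{e_0\}$. To solve MIN-RISK, it suffices to extend the fixed solutions by (2), discard those with $y_{e_0}<c_{e_0}$, and select one of least risk.

**Comment 1.** As stated in [8], the theorem also holds for real variables $x_e\in[c_e,d_e]$. A concave function on a closed interval is continuous in the interior and lies on or above its chord, so it is lower semicontinuous. Hence an optimal solution exists, and the optimal vectors on $S$ form a compact set. Maximizing the coordinates in turn gives its lexicographically largest point. The proof now applies with $\varepsilon h$ in place of $h$ and with step $\varepsilon$ in (1), for a small $\varepsilon>0$.

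## 3 | STRUCTURES OF EQUAL CARDINALITY

In this section, every structure has $s$ elements. Then $s$ pairs $(i,j)$ have to be tried in Theorem 1, namely those with $i+j=s-1$. We show that one pair is enough. For the case of a single structure, this was observed in [8, Section 3.1].

For $j=0,\dots,s$, let $L_j$ be the least resource consumption of a solution with $j$ variables at their upper bounds and $s-j$ at their lower bounds. MIN-RISK is feasible exactly when $L_0\le B$. In that case, let $r$ be the largest index with $L_r\le B$. If $r=s$, then a solution attaining $L_s$ has the least possible risk $sk_2$ and is optimal.

**Theorem 2.** *If all structures have cardinality $s$, MIN-RISK is feasible, and $r<s$, then Theorem 1 holds with $(i,j)=(s-1-r,r)$.*

*Proof.* By the second paragraph of the proof of Theorem 1, it suffices to find an optimal solution that is feasible for some $P(e_0,s-1-r,r)$. The first paragraph gives an optimal solution $(S,x)$ that is feasible for some $P(e_0,s-1-j,j)$. Lowering $x_{e_0}$ to $c_{e_0}$ shows that $L_j\le B$, so $j\le r$. If $j=r$, we are done. If $j<r$, then
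$$F_1(S,x)\ge(s-1-j)k_1+(j+1)k_2\ge(s-r)k_1+rk_2 .$$
Therefore a solution attaining $L_r$ is optimal too. Any of its $s-r\ge1$ elements at a lower bound can serve as $e_0$. ∎

In the problem MIN-RISK-SPAN, the structures are the spanning trees of a connected graph with $n\ge2$ nodes and $m$ edges, so $s=n-1$. Following [8], replace each edge $e$ by a red copy of weight $c_e$ and a white copy of weight $d_e$. Computing $L_j$ amounts to finding a minimum weight spanning tree with a prescribed number of red edges. So does solving $P(e_0,i,j)$ for a nonloop edge $e_0$, after $e_0$ is contracted and the resulting loops are deleted.

Gabow and Tarjan [6, Theorem 4.1] find such a tree in $O(t+n\log n)$ time, where $t$ is the time needed for an ordinary minimum spanning tree. Chazelle [2] gives $t=O(m\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function. By Theorem 2, at most $n+m=O(m)$ such trees are needed.

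**Corollary 1.** *If each risk function can be evaluated in constant time, then MIN-RISK-SPAN can be solved in $O(m(m\alpha(m,n)+n\log n))$ time.*

The bound in [8, Corollary 2] is larger by a factor of $n$.

## 4 | REVERSE AND BICRITERIA PROBLEMS

We return to arbitrary structures. The *reverse* problem, whose linear case is due to Álvarez-Miranda et al. [1], is to minimize $F_2$ subject to $F_1\le C$. The *bicriteria* problem is to minimize $F_1$ and $F_2$ simultaneously. As in [8], both can be handled through MIN-RISK.

Call a solution a *candidate* if it is obtained from the fixed solution of some $P(e_0,i,j)$ by giving $y_{e_0}$ any integer value in $[c_{e_0},d_{e_0}]$. The candidates do not depend on $B$.

**Corollary 2.** *For every solution $(S,x)$, there is a candidate $(T,y)$ with $F_1(T,y)\le F_1(S,x)$ and $F_2(T,y)\le F_2(S,x)$.*

*Proof.* Apply Theorem 1 with $B=F_2(S,x)$. ∎

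Consequently, every point of the Pareto front is attained by a candidate. Likewise, a feasible reverse problem has an optimal solution that is a candidate. In such a solution, $y_{e_0}$ necessarily takes the least value allowed by its bounds and by the constraint $F_1\le C$. This gives Theorem 5 of [8].

## 5 | CONCLUSIONS AND SUGGESTIONS FOR FUTURE RESEARCH

The reduction theorem of [8] has been proved under its original assumption, for integer and for real variables, and for any choice of optimal solutions of the auxiliary problems. Table 1 lists the steps of the two earlier approaches and what replaces them.

**TABLE 1** Steps in the proofs of the reduction theorem

| Task | Earlier approach | This article |
|---|---|---|
| Reaching the bounds by transfers [8] | Compare slopes, extend the comparison to a maximal step, and iterate | One lexicographic choice and inequality (1) |
| Reaching the bounds by convexity [7, 10] | Apply the vertex theorem and describe the vertices; for integer variables, also check integrality | One lexicographic choice and inequality (1) |
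| Feasibility of the extended solution [8] | Check the bounds by cases, then check the budget | Automatic, since $x_{e_0}$ is kept |
| Optimality of the extended solution [8] | Compare the old and new values given by (2) | Equal risks, then one variable is raised |

Each part of Assumption 1 is used at one point of the proof of Theorem 1. Concavity moves the variables to their bounds, the common value range permits the replacement, and monotonicity gives (2). It would be interesting to know whether the $m$ auxiliary problems left by Theorem 2 can be solved jointly in nearly linear time for spanning trees.
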